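\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prob}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}

\title[An integral test for unhedgeable liabilities]{Robust consumption, investment and reinsurance with an unhedgeable liability: an integral test for solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}

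\begin{abstract}
An ambiguity-averse insurer with Epstein--Zin preferences chooses dividends, investment and reinsurance. At time $T$ it must pay a bounded liability $G$, which is independent of the traded noise and whose worst case $\bar G$ cannot be ruled out before $T$. We prove that the coupled forward-backward stochastic differential equation (FBSDE) of this problem has a solution if and only if
\[
\int_0^T\E\big[(\bar G-G+T-t)^{-(\gamma+\Phi+1)}\,\big|\,\G_t\big]\dd t=\infty\quad\text{almost surely}.
\]
Here $\gamma$ is the risk aversion, $\Phi$ the ambiguity aversion and $(\G_t)$ an arbitrary flow of information about the liability. When the test fails, the solvency constraint binds, and a terminal multiplier restores existence and uniqueness. For a Cram\'er--Lundberg layer that takes $k$ claims to exhaust, the FBSDE is solvable exactly when $\gamma+\Phi\ge k$. For the diffusion approximation of the same layer it is never solvable. For time-additive power utility, the same test decides whether the dual optimiser is a countably additive martingale measure.
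\end{abstract}

\maketitle

\section{Introduction}

An insurer pays dividends, invests and cedes risk while it carries obligations that it cannot pass on. The usual way to find its optimal policy is to require that its marginal utility be a state-price density. This requirement couples a forward equation for wealth with backward equations for utility and marginal utility. It is also what makes valuation by marginal utility consistent with market prices.

Recursive preferences \cite{EZ,DE,Xing} separate risk aversion from the elasticity of intertemporal substitution (EIS), and the homothetic penalty of \cite{Mae} adds aversion to model uncertainty. Dadzie, Kuissi-Kamdem and Ndengo \cite{DKN} brought both to the reinsurance problem, included a terminal liability, and approached the problem through a coupled FBSDE. Their liability is a constant. The liability in \cite{KK} is driven by the traded noise, and the dynamic programming treatment in \cite{GLZ} has none. This leaves the case of most interest to an insurer: a liability that can be neither hedged nor reinsured.

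Such a liability is known to cause difficulties even for expected utility. The dual problem is posed over finitely additive measures \cite{CSW,KZ}. The closest earlier work is that of Larsen, Soner and \v{Z}itkovi\'c \cite{LSZ}, who showed that this enlargement is needed. They found that solvency cuts off the domain of the terminal utility, an effect they call a facelift. For utility $U$ of terminal wealth and a Brownian endowment, they showed that no martingale measure solves the dual problem for large values of the dual variable, and for all values if $\E[U'(\bar G-G)]<\infty$. Consequences for pricing are developed in \cite{LSZ2}. FBSDEs and local martingale deflators for terminal wealth problems are studied in \cite{HHIRZ,GLY}. To our knowledge, no condition on the liability has been shown to be both necessary and sufficient for the classical first-order system to be solvable.

In the present paper we give such a condition (Theorem \ref{main}). It is the integral test in the abstract. It needs no Markov structure and allows jumps and path dependence. It does not involve the initial capital, the EIS, the discount rate or the market coefficients. It has three consequences.
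\begin{itemize}
\item[(a)] In the Cram\'er--Lundberg model there is a sharp threshold. The FBSDE is solvable if and only if $\gamma+\Phi$ is at least the number of claims that exhaust the layer. Ambiguity aversion can therefore restore solvability.
\item[(b)] If these claims are replaced by their diffusion approximation, the FBSDE has no solution, however short the horizon and however large the capital.
\item[(c)] For time-additive power utility with dividends, the test characterises the liabilities in our class for which finitely additive measures are needed (Theorem \ref{additive}).
\end{itemize}
In both (a) and (b) we have $\E[U'(\bar G-G)]=\infty$, so this moment cannot tell the cases apart. What matters is how fast the worst case becomes improbable as $T$ approaches.

The form of the test has a simple explanation. An insurer that plans to spend all its free surplus still holds, at time $t$, an amount of order $T-t$ for the remaining dividends. If bad news arrives, this amount is its only cushion. The integral measures whether the resulting precautionary motive rules out such a plan. The harder half of the proof shows that, when it does not, market losses drive the insurer to such a plan with positive probability.

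The paper is organised as follows. Section \ref{model} describes the model and the preferences. Section \ref{solution} states the main results. Section \ref{illus} applies them to insurance layers, and Section \ref{concl} concludes. The proofs of the general results are in the appendices.

\section{Model and problem formulation}\label{model}

\subsection{Probability setting, wealth process and liability}

Let $B$ be a two-dimensional Brownian motion on $(\Omega,\F,\PP)$, with augmented filtration $(\F^B_t)$. It drives the stock and the reinsurable business. Let $(\G_t)_{0\le t\le T}$ be any filtration independent of $B$ that satisfies the usual conditions, with $\G_0$ trivial. The insurer observes $\F_t:=\F^B_t\vee\G_t$. In the proofs we also use $\F^*_t:=\F^B_t\vee\G_T$. We write $\E_t$, $\E_{T-}$ and $\E^*_t$ for conditional expectations given $\F_t$, $\F_{T-}$ and $\F_t^*$. Stopping times take values in $[0,T]$ and refer to $(\F_t)$ unless we say otherwise.

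All amounts are discounted at the constant interest rate $r$. The self-financing wealth of \cite[Section 2.1]{DKN} then satisfies
\begin{equation}\label{wealth}
\dd X_t=\pi_t^\intercal\dd\widetilde B_t-c_t\dd t,\qquad X_0=x,\qquad \widetilde B_t:=B_t+\int_0^t\eta_u\dd u .
\end{equation}
Here $c$ is the consumption (dividend) rate. The exposure $\pi$ is an invertible linear image of the stock holding and the retention level, and is unconstrained. The vector $\eta$ contains the market prices of financial and underwriting risk. It is constant in \cite{DKN}. We allow any predictable $\eta$ with $0<\underline\eta\le|\eta_t|\le\overline\eta$ for constants $\underline\eta,\overline\eta$.

The liability $G$ is bounded and $\G_T$-measurable. Put
\[
\bar G:=\operatorname{ess\,sup}G,\qquad H:=\bar G-G\ge0,\qquad S_t:=X_t-\bar G .
\]
We call $S$ the free surplus. The amount $H$ is the part of the worst-case reserve that is released at $T$. The following assumption is in force throughout.

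\begin{assum}\label{ass}
We have $x>\bar G$, and $\PP(H<\eps\,|\,\G_t)>0$ a.s.\ for all $t<T$ and $\eps>0$.
\end{assum}

A pair $(c,\pi)$ is \emph{admissible} if $c\ge0$ is progressive, $\pi$ is predictable, $\int_0^T(c_t+|\pi_t|^2)\dd t<\infty$, $X$ is bounded below by a constant, and $X_T\ge G$. Its terminal consumption is $c_T:=X_T-G=S_T+H$. Let $\mathcal A$ be the convex set of the resulting streams $(c_t)_{0\le t\le T}$.

\begin{lemm}\label{solv}
Every admissible pair satisfies $S_t\ge0$ for all $t\in[0,T]$.
\end{lemm}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Conversely, $S\ge0$ implies the last two admissibility conditions. The constraint $X\ge\bar G$ is thus a consequence of the obligation to pay $G$.

\subsection{The problem of an ambiguity-averse insurer}

As in \cite{DKN}, the discount rate is $\delta>0$, the risk aversion is $\gamma>1$, the EIS is $\psi>1$ and the ambiguity aversion is $\Phi\ge0$. Put $\rho:=1-1/\psi$ and $\beta_t:=\delta e^{(\delta-r\rho)(T-t)}$. Let $m$ be the measure on $[0,T]$ given by
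\[
\int f\,\dd m:=\int_0^T\beta_tf_t\,\dd t+f_T .
\]
For a risk aversion $g>1$ put $\ell_g:=(g-1)/\rho$ and $q_g:=1+1/\ell_g$. Up to a positive constant, the Epstein--Zin utility of the discounted stream $c$ is $J/(1-g)$, where
\begin{equation}\label{EZ}
\dd J_t=\ell_g\beta_tc_t^\rho J_t^{q_g}\dd t+\dd N_t,\qquad J_T=c_T^{1-g},
\end{equation}
and $N$ is a local martingale. To rank all streams without integrability conditions, we use the index
\begin{equation}\label{index}
\U_g^{\PP}(c):=\inf_{M\in\mathcal M}\E\int M^{q_g}c^\rho\,\dd m ,
\end{equation}
where $\mathcal M$ is the set of non-negative martingales with $M_0=1$. By Proposition \ref{equiv}(i), it represents the same preferences. The index $\U^{\QQ}_g$ is defined in the same way under a measure $\QQ\sim\PP$.

The penalty in \cite{Mae,DKN} for a drift distortion $\xi$ is the term $\frac1{2\Phi}|\xi|^2(1-\gamma)V$ in the generator of the utility $V$. Put $\Lambda_t=\exp(\frac1{2\Phi}\int_0^t|\xi_u|^2\dd u)$. By the product rule, $\Lambda^{1-\gamma}V$ is the unpenalised utility of $\Lambda c$ under the distorted measure. In this form the penalty extends to any filtration.

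\begin{defi}\label{dist}
Let $\Phi>0$ and $a:=1+(\gamma-1)/\Phi$. A \emph{distortion} consists of a measure $\QQ\sim\PP$, with density process $L$, and a predictable non-decreasing c\`adl\`ag process $\Lambda$ with $\Lambda_0=1$, such that $(L\Lambda^{1-\gamma})^a$ is a supermartingale. The robust utility is
\[
\U(c):=\inf_{(\QQ,\Lambda)}\U^{\QQ}_\gamma(\Lambda c).
\]
For $\Phi=0$ we put $\U:=\U_\gamma^{\PP}$.
\end{defi}

For a drift distortion, the process $\Lambda$ that makes $(L\Lambda^{1-\gamma})^a$ a local martingale is the one given above. In a Brownian filtration we therefore recover the criterion of \cite{DKN}. If $\QQ$ multiplies the L\'evy measure $\nu$ of a claims process by $\phi_t(z)$, then $\log\Lambda$ grows at the additional rate
\[
\frac1\Phi\int\frac{\phi_t(z)^a-1-a(\phi_t(z)-1)}{a(a-1)}\,\nu(\dd z).
\]
This Cressie--Read divergence agrees with relative entropy to second order at $\phi=1$. Penalties of this family are used in \cite{MVX}.

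From now on
\[
R:=\gamma+\Phi,\qquad \ell:=\ell_R,\qquad q:=q_R .
\]

\begin{prop}\label{equiv}
Let $c\in\mathcal A$.
\begin{itemize}
\item[(i)] If \eqref{EZ} has a positive solution of class (D), then $\U^{\PP}_g(c)=J_0^{1-q_g}$.
\item[(ii)] $\U(c)=\U_R^{\PP}(c)$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

In Brownian models, equivalences like (ii) are due to Maenhout \cite{Mae} and Skiadas \cite{Ski}; see \cite{CPW} for singular dividends.

\begin{prob}\label{pb}
Maximise $\U(c)$ over all admissible pairs $(c,\pi)$.
\end{prob}

\section{Solution to the insurer's optimisation problem}\label{solution}

The utility gradient approach of \cite{DS,EPQ} leads to the following coupled FBSDE for the free surplus $S$, the utility $J/(1-R)$ and the marginal utility of wealth $Y$:
\begin{equation}\label{FBSDE}
\begin{cases}
\dd S_t=\pi_t^\intercal\dd\widetilde B_t-c_t\dd t, & S_0=x-\bar G,\\
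\dd J_t=\ell\beta_tc_t^\rho J_t^q\,\dd t+\dd N^J_t, & J_T=(X_T-G)^{1-R},\\
\dd Y_t=(1+\ell)\beta_tc_t^\rho J_t^{q-1}Y_t\,\dd t-Y_{t-}\eta_t^\intercal\dd B_t+\dd N^Y_t,\quad & Y_T=(X_T-G)^{-R}+\Delta,\\
c_t=(\beta_tJ_t^q/Y_t)^\psi, & t<T.
\end{cases}
\end{equation}
The classical system has $\Delta=0$. We include $\Delta$ as a possible multiplier for the constraint of Lemma \ref{solv}. It plays the part of the facelift of \cite{LSZ}.

\begin{defi}
A \emph{relaxed solution} of \eqref{FBSDE} is a tuple $(S,\pi,J,Y,N^J,N^Y,\Delta)$ satisfying these equations, such that
\begin{itemize}
\item[1.] $(c,\pi)$ is admissible, $J$ and $Y$ are positive, and $J$ and $YS$ are of class (D);
\item[2.] $N^J$ and $N^Y$ are local martingales starting at zero, and $[N^Y,B]=0$;
\item[3.] $\Delta\ge0$ is $\F_{T-}$-measurable and $\Delta S_T=0$.
\end{itemize}
A \emph{classical solution} is a relaxed solution with $\Delta=0$.
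\end{defi}

With a relaxed solution we associate
\begin{equation}\label{aux}
\Gamma_t:=\exp\Big(-\int_0^t\beta_uc_u^\rho J_u^{q-1}\dd u\Big),\qquad D:=\Gamma^{1+\ell},\qquad p:=DY,\qquad p^\circ:=D_Tc_T^{-R}.
\end{equation}
Seen from time $0$, the marginal utility of consumption is $p_t$ for $t<T$ and $p^\circ$ at $T$.

\begin{prop}\label{wp}
The FBSDE \eqref{FBSDE} has exactly one relaxed solution. Its pair $(c,\pi)$ is the unique solution of Problem \ref{pb}, and $\U(c)=J_0^{1-q}$.
\end{prop}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\begin{remark}
If $G$ and $\eta$ are constant, substitution shows that $\Delta=0$ and
\[
\pi=S\eta/R,\qquad c=\beta^\psi S/f,\qquad J=YS=(f^{1/(\psi-1)}S)^{1-R},
\]
where $f'+\frac{\psi-1}{2R}|\eta|^2f+\beta^\psi=0$ and $f(T)=1$. Even in this case \eqref{FBSDE} differs from the linear FBSDE of \cite{DKN}. That system comes from an ansatz in which one process describes both utility and marginal utility. Here they are separate unknowns, and no result of \cite{DKN} is used.
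\end{remark}

It remains to decide whether the multiplier vanishes. Define
\begin{equation}\label{A}
A_t:=\int_0^t\E\big[(H+T-u)^{-R-1}\,\big|\,\G_u\big]\dd u,\qquad 0\le t\le T .
\end{equation}
The following is the main result of the paper.

\begin{thm}\label{main}
The FBSDE \eqref{FBSDE} has a classical solution if and only if $A_T=\infty$ a.s. More precisely, the relaxed solution satisfies
\begin{equation}\label{sets}
\{\PP(\Delta>0\,|\,\G_{T-})>0\}=\{A_T<\infty\}\quad\text{a.s.},
\end{equation}
and on $\{\Delta>0\}$ we have $X_t-\bar G=O(T-t)$ as $t\uparrow T$.

If $\PP(H=0\,|\,\G_t)\ge\eps(T-t)^R$ for some $\eps>0$ and all $t<T$, then $A_T=\infty$ a.s., and $p/p_0$ is the density process of an equivalent martingale measure for $\widetilde B$.
\end{thm}

\begin{remark}
If $\PP(A_T<\infty)>0$, then $\E[p^\circ]<\E[p_T]\le p_0$. Valuation by terminal marginal utility then underprices even the riskless bond. With positive probability the insurer ends with exactly the worst-case reserve $\bar G$, although the liability it pays is strictly smaller.
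\end{remark}

The same test governs time-additive utility, for every level of risk aversion.

\begin{thm}\label{additive}
Let $R>0$ be arbitrary, let $U'(z)=z^{-R}$, and let $\beta$ be any positive $C^1$ function on $[0,T]$. Then $\E\int U(c)\dd m$ has a unique maximiser $c\in\mathcal A$, and the following are equivalent.
\begin{itemize}
\item[(i)] There are a constant $y>0$ and an equivalent martingale measure for $\widetilde B$, with density process $L$, such that $U'(c)=yL$ holds $\PP\otimes m$-a.e.
\item[(ii)] $A_T=\infty$ a.s.
\end{itemize}
\end{thm}

Statement (i) says that the dual optimiser is a countably additive martingale measure.

Both theorems follow from four lemmas. The first collects all that we use about the preferences. It involves the free surplus per unit of remaining time,
\[
\kappa_t:=\frac{S_t}{T-t},\qquad t<T .
\]
The letter $C$ denotes a finite positive constant that depends only on the data of the model and may change from line to line.

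\begin{lemm}\label{props}
In the setting of Theorem \ref{main}, the relaxed solution has the properties below. In the setting of Theorem \ref{additive}, there is a unique maximiser, and it has these properties with $D\equiv1$, some $\Delta$, and some $p$ such that $p_t=\beta_tc_t^{-R}$ a.e.
\begin{itemize}
\item[(P1)] $c>0$ holds $\PP\otimes m$-a.e., and $S_t>0$ for $t<T$. The process $p$ is a positive local martingale with $\dd[p,B]_t=-p_t\eta_t\dd t$, and $pS+\int_0^\cdot p_uc_u\dd u$ is a martingale.
\item[(P2)] $p_T=p^\circ+D_T\Delta$ with $p^\circ=D_Tc_T^{-R}$. The process $D$ is adapted, continuous and non-increasing, with $1/C\le D\le1$. The variable $\Delta\ge0$ is $\F_{T-}$-measurable, and $\Delta S_T=0$.
\item[(P3)] $p_tc_t^R\le C$ and $c_t\le(1+C(T-t))\kappa_t$ hold $\PP\otimes\dd t$-a.e.
\item[(P4)] For some $\alpha>0$, $p_t\ge\kappa_t^{-\alpha}/C$ whenever $t<T$ and $\kappa_t\le1$.
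\end{itemize}
In the setting of Theorem \ref{additive}, moreover, $p_t\ge\kappa_t^{-R}/C$ for all $t<T$.
\end{lemm}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The other three lemmas hold for every admissible pair with the properties (P1)--(P4).

\begin{lemm}\label{est}
Let $\vt$ be a stopping time. Then
\begin{equation}\label{low}
(S_\vt+H)^{-R}\le C\,\E^*_\vt[p^\circ].
\end{equation}
For each $\eps\in(0,1/4]$ there is a constant $C_\eps$, independent of $\vt$, such that on $\{\vt<T\}$
\begin{equation}\label{up}
(1-2\eps)p_\vt\le(1+\eps)D_\vt\,\E_\vt\big[(\eps S_\vt+H)^{-R}\big]+C_\eps\kappa_\vt^{-R}.
\end{equation}
\end{lemm}

\begin{lemm}\label{suff}
Almost surely, $\{\Delta>0\}\subset\{\sup_{t<T}\kappa_t<\infty\}\subset\{A_T<\infty\}$.
\end{lemm}

\begin{lemm}\label{nec}
Almost surely on $\{A_T<\infty\}$, we have $\PP(\Delta>0\,|\,\G_{T-})>0$.
\end{lemm}

These three lemmas and the two theorems are proved in Appendix \ref{appC}.

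\section{Illustration: a claims layer and its diffusion approximation}\label{illus}

Let $(\G_t)$ be generated by the cumulative claims $\mathcal C$ of a book that cannot be reinsured. The insurer is liable for the layer between $d$ and $b$, where $0\le d<b$:
\begin{equation}\label{layer}
G=e^{-rT}\min\{(\mathcal C_T-d)^+,\,b-d\}.
\end{equation}
In the Cram\'er--Lundberg model, $\mathcal C$ is a compound Poisson process with intensity $\lambda>0$ and positive claims $\zeta_i$. Let $\bar\zeta$ be the essential supremum of $\zeta_1$. Put $k:=\lceil b/\bar\zeta\rceil$ if $\bar\zeta<\infty$, and $k:=1$ otherwise. We assume that $\PP(\zeta_1+\dots+\zeta_k\ge b)>0$. This is automatic unless $b=k\bar\zeta$ and $\bar\zeta$ is not an atom. Thus $k$ is the least number of claims that can exhaust the layer.

\begin{cor}\label{CL}
Let $G$ be given by \eqref{layer}, and let $T>0$ and $x>\bar G$ be arbitrary.
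\begin{itemize}
\item[(i)] In the Cram\'er--Lundberg model, \eqref{FBSDE} has a classical solution if and only if $\gamma+\Phi\ge k$. In that case the marginal utility defines an equivalent martingale measure.
\item[(ii)] If $\mathcal C$ is a Brownian motion with drift and positive variance, then \eqref{FBSDE} has no classical solution. The same holds if $G$ is any bounded, continuous, non-constant function of $\mathcal C_T$.
\end{itemize}
\end{cor}

\begin{proof}
Put $\tau=T-t$.

(i) Exactly $k$ claims, with sum at least $b$, arrive in $(t,T]$ with probability at least $\tau^k/C$. Hence $\PP(H=0\,|\,\G_t)\ge\tau^k/C$, and Assumption \ref{ass} holds. If $R\ge k$, the last part of Theorem \ref{main} applies.

Let $R<k$. There is $h>0$ such that $H\ge h$ whenever fewer than $k$ claims occur. On the event that no claim occurs in $[0,T]$, the integrand in \eqref{A} at time $t$ is therefore at most $h^{-R-1}+(\lambda\tau)^k\tau^{-R-1}$. This is integrable, so $\PP(A_T<\infty)>0$.

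(ii) Assumption \ref{ass} holds because Gaussian increments have full support. Choose $h>0$ and an open interval $I$ such that $H\ge h$ when $\mathcal C_T\in I$. On $\{\mathcal C_T\in I\}$, the distance from $\mathcal C_t$ to the complement of $I$ is bounded below for $t$ near $T$. For these $t$ the integrand in \eqref{A} is at most $h^{-R-1}+2\tau^{-R-1}e^{-\chi/\tau}$, with a random $\chi>0$. So $A_T<\infty$ on this event.
\end{proof}

The baseline parameters of \cite{DKN} are $\gamma=5$ and $\Phi=2$. They give the following answers to the question whether a classical solution exists.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $k\le5$ & $k=6,7$ & $k\ge8$ & diffusion approximation\\
\hline
ambiguity-neutral, $\Phi=0$ & yes & no & no & no\\
ambiguity-averse, $\Phi=2$ & yes & yes & no & no\\
\hline
\end{tabular}
\end{center}
For unbounded claims $k=1$, so the Cram\'er--Lundberg model and its diffusion approximation give opposite answers for all preference parameters.

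The same computations apply to Theorem \ref{additive}. The dual optimiser is a martingale measure in the Cram\'er--Lundberg model exactly when $R\ge k$, and in the diffusion model never.

The test reduces to a moment condition when nothing is learnt about $G$ before $T$. In that case $RA_T=\E[H^{-R}]-\E[(H+T)^{-R}]$, so a classical solution exists if and only if $\E[H^{-R}]=\infty$.

\section{Conclusion}\label{concl}

For a bounded independent liability whose worst case remains possible until maturity, the optimal policy is always the unique relaxed solution of \eqref{FBSDE}. It is a classical solution exactly when the integral \eqref{A} diverges almost surely. Preferences enter this test only through $\gamma+\Phi$, and the answer is not preserved by the diffusion approximation.

Three questions are left open. In the recursive case we have shown that the local martingale $p$ is a true martingale only under the last condition of Theorem \ref{main}; in the time-additive case this always holds. We have not treated liabilities that are partly correlated with the traded noise. Finally, a relative entropy penalty on jumps defines preferences different from those of Definition \ref{dist}, and may lead to a different threshold.

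\appendix

\section{Proof of Lemma \ref{solv} and Proposition \ref{equiv}}\label{appA}

Let $Z:=\mathcal E(-\int\eta^\intercal\dd B)$ and $\dd\QQ^0:=Z_T\dd\PP$. The process $B$ is a Brownian motion for $(\F^*_t)$ too, and so is $\widetilde B$ under $\QQ^0$. Since $\eta$ is bounded, for every stopping time $\vt$, every $i\in\mathbb R$ and every $j>0$,
\begin{equation}\label{mom}
\E^*_\vt\Big[\sup_{u\ge\vt}(Z_u/Z_\vt)^i\Big]\le C_i,\qquad
\E^*_\vt\Big[\sup_{u\ge\vt}|Z_u/Z_\vt-1|^{2j}\Big]\le C_j(T-\vt)^j .
\end{equation}

\begin{proof}[Proof of Lemma \ref{solv}]
Being bounded below, $X$ is a $\QQ^0$-supermartingale for $(\F_t^*)$. As $G$ is $\F^*_0$-measurable, $X_t\ge G$. For $t<T$ and $\eps>0$, independence gives
\[
0=\PP(X_t<\bar G-\eps,\ H<\eps)=\E\big[\one_{\{X_t<\bar G-\eps\}}\PP(H<\eps\,|\,\G_t)\big].
\]
By Assumption \ref{ass}, $X_t\ge\bar G$. Continuity extends this to $t=T$.
\end{proof}

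Every admissible pair therefore satisfies the budget inequality
\begin{equation}\label{budget}
\E^*_\vt\Big[\int_\vt^TZ_uc_u\dd u+Z_TS_T\Big]\le Z_\vt S_\vt .
\end{equation}
With \eqref{mom} and H\"older's inequality this gives
\begin{equation}\label{UI}
\sup_{c\in\mathcal A}\E\int c^j\dd m<\infty\qquad(0<j<1).
\end{equation}
It also gives $\E^*_\vt[S_T^{1/2}]\le CS_\vt^{1/2}$. By Markov's inequality,
\begin{equation}\label{half}
\PP(S_T\le CS_\vt\,|\,\F^*_\vt)\ge1/2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{equiv}]
(i) In this part write $q,\ell$ for $q_g,\ell_g$. Define $\Gamma$ as in \eqref{aux} and put $M:=J\Gamma^\ell$. Then $M$ is a local martingale of class (D), hence a martingale. Since $M^{q-1}=J^{q-1}\Gamma$, we have $\dd\Gamma_t=-\beta_tM_t^{q-1}c_t^\rho\dd t$ and $\Gamma_T=M_T^{q-1}c_T^\rho$. Thus $\int M^{q-1}c^\rho\dd m=1$. For a non-negative martingale $M'$ with $M'_0=M_0$ it follows that
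\[
\E\int M'M^{q-1}c^\rho\dd m=\E[M'_T]=M_0 .
\]
The inequality $(M')^q\ge M^q+qM^{q-1}(M'-M)$ now yields $\E\int(M')^qc^\rho\dd m\ge M_0$, with equality only for $M'=M$. Divide by $M_0^q=J_0^q$.

(ii) First, the infimum in \eqref{index} may be taken over martingales that are bounded and bounded away from zero. Indeed, let $M\in\mathcal M$ give a finite value, and let $M^n\in\mathcal M$ have terminal value $(M_T\wedge n+1/n)/z_n$, where $z_n$ is the normalising constant. Then $z_n\to1$ and $M^n\le(M+1/n)/z_n$, so the claim follows from \eqref{UI} and dominated convergence.

Let $\Phi>0$, let $(\QQ,\Lambda)$ be a distortion, and put $N:=(L\Lambda^{1-\gamma})^a$. The $\QQ$-martingales are the processes $M/L$ with $M$ a $\PP$-martingale. We have $(q_\gamma-1)(\gamma-1)=\rho$ and $(q_\gamma-1)/a=q_\gamma-q$. With $j:=q_\gamma/q-1>0$, this gives
\begin{equation}\label{weights}
\U^\QQ_\gamma(\Lambda c)=\inf_{M\in\mathcal M}\E\int\big(M^{1+j}N^{-j}\big)^qc^\rho\dd m .
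\end{equation}

We use the multiplicative decomposition \cite[Theorem II.8.21]{JS}: a submartingale (supermartingale) that is bounded away from zero is the product of a positive local martingale and a positive predictable non-decreasing (non-increasing) process starting at one.

By convexity, $M^{1+j}N^{-j}\ge\widetilde M:=((1+j)M-jN)^+$. This is a submartingale of class (D) with $\widetilde M_0=1$. Decomposing $(\widetilde M+\eps)/(1+\eps)$ produces $M'\in\mathcal M$ with $M'\le\widetilde M+\eps$. Letting $\eps\downarrow0$ shows that \eqref{weights} is at least $\U_R^\PP(c)$.

Conversely, let $M\in\mathcal M$ be bounded and bounded away from zero. Decompose the supermartingale $M^{1/a}$ as $L\Lambda^{1-\gamma}$, and stop at a localising sequence $(\vt_n)$ for $L$. This gives distortions with $N=M_{\cdot\wedge\vt_n}$. By \eqref{weights}, $\U(c)\le\E\int M_{\cdot\wedge\vt_n}^qc^\rho\dd m$. Let $n\to\infty$ and take the infimum over $M$.
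\end{proof}

In a Brownian filtration the distortions in the last step are drift distortions with the penalty of \cite{DKN}, and $\vt_n$ can be chosen so that $\int_0^T|\xi_u|^2\dd u$ is bounded. These distortions alone therefore give the same infimum.

\section{Proof of Proposition \ref{wp} and Lemma \ref{props}}\label{appB}

By a \emph{portfolio} we mean a process $V=V_0+\int\varpi^\intercal\dd\widetilde B$. If $c>0$ a.e., then $S_t>0$ for all $t<T$, because the non-negative $\QQ^0$-supermartingale $S$ is absorbed at zero. In that case
\begin{equation}\label{fund}
F_t:=S_t\exp\Big(\int_0^t\frac{c_u}{S_u}\dd u\Big),\qquad t<T,
\end{equation}
is a portfolio. It is the free surplus with all dividends reinvested.

\begin{lemm}\label{linear}
Let $w>0$ be progressive, and let $p^\circ>0$ be $\F_T$-measurable and integrable. Suppose that $(c,\pi)$, with $c>0$ a.e., maximises $\E[\int_0^Tw_tc'_t\dd t+p^\circ S'_T]$ over admissible $(c',\pi')$, and that the maximum is finite. Then there is a positive local martingale $p$ such that:
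\begin{itemize}
\item[(i)] $p=w$ a.e.\ and $\dd[p,B]_t=-p_t\eta_t\dd t$;
\item[(ii)] $pS+\int_0^\cdot p_uc_u\dd u$ is a martingale;
\item[(iii)] $p_T-p^\circ$ is non-negative, $\F_{T-}$-measurable, and zero on $\{S_T>0\}$.
\end{itemize}
\end{lemm}

\begin{proof}
Put $\bar p_t:=S_t^{-1}\E_t[\int_t^Tw_uc_u\dd u+p^\circ S_T]$ for $t<T$, and $\bar p_T:=p^\circ$. Then $N:=\bar pS+\int_0^\cdot wc\,\dd u$ is a martingale.

Let $(c',\pi')$ be any strategy with surplus $S'\ge0$, from any initial capital. We claim that $\bar pS'+\int_0^\cdot wc'\dd u$ is a supermartingale. Fix $t<v\le T$ and $E\in\F_t$ with $E\subset\{S'_t>0\}$. Modify $(c,\pi)$ on $E$ as follows. During $(t,v]$ use $(c',\pi')$ multiplied by $S_t/S'_t$. After $v$ use $(c,\pi)$, scaled to the surplus then available. Optimality gives
\[
\E\Big[\one_E\frac{S_t}{S'_t}\Big(\int_t^vw_uc'_u\dd u+\bar p_vS'_v\Big)\Big]\le\E[\one_E\bar p_tS_t].
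\]
This is the supermartingale inequality on $\{S'_t>0\}$. On $\{S'_t=0\}$ both sides of that inequality vanish.

On compact subintervals of $[0,T)$, apply the claim to $S'=Se^{\int\phi\,\dd u}$ and $c'=(c-\phi S)e^{\int\phi\,\dd u}$, where $\phi=\pm c/S$. We have
\[
\dd(\bar pS')+wc'\dd t=e^{\int\phi\,\dd u}\big(\dd N\pm c(\bar p-w)\dd t\big).
\]
Both drifts are non-positive. Hence $\bar p=w$ a.e., and $\bar pF$ is a local martingale on $[0,T)$.

Let $V\ge0$ be a portfolio. Until $V$ reaches $nF$, both $\bar pV$ and $\bar p(nF-V)$ are supermartingales, and their sum is a local martingale. So $\bar pV$ is a local martingale on $[0,T)$. Taking $V=1$ shows that $\bar p$ is one. Taking $V=n+\widetilde B^i$, stopped at zero, shows that $\dd[\bar p,B]=-\bar p\eta\,\dd t$.

The claim with $S'=1$ gives $\bar p_{T-}\ge\E_{T-}[p^\circ]$. Put $p:=\bar p$ on $[0,T)$ and
\[
p_T:=p^\circ+\bar p_{T-}-\E_{T-}[p^\circ].
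\]
A non-negative local martingale on $[0,T)$, continued by its limit, is a local martingale on $[0,T]$: stop it when it exceeds $n$. The last jump $p^\circ-\E_{T-}[p^\circ]$ is a martingale increment. So $p$ is a local martingale on $[0,T]$. Finally, $N_{T-}=\E_{T-}[N_T]$ means that $(p_T-p^\circ)S_T=0$. This proves (iii), and shows that the process in (ii) is $N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{wp}]
Write $\Psi(c,M):=\E\int M^qc^\rho\dd m$, so that $\U(c)=\inf_{M\in\mathcal M}\Psi(c,M)$. Let $v:=\sup_{\mathcal A}\U$. By \eqref{UI}, $v<\infty$. Since $\mathcal A$ contains streams that are bounded away from zero, $v>0$. The proof has five steps.

\emph{Step 1: An optimal stream exists.} The functional $\U$ is concave and monotone. By \eqref{budget} and Koml\'os' theorem, some maximising sequence converges $\PP\otimes m$-a.e., to $\tilde c$ say. By \eqref{UI}, $\Psi(\cdot,M)$ is continuous along this sequence for each bounded $M$. Hence $\U(\tilde c)\ge v$.

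By Fatou's lemma, the non-negative variable $W:=\int_0^T\tilde c_t\dd t+\tilde c_T-H$ has expectation at most $S_0$ under every equivalent local martingale measure for $\widetilde B$. By the superhedging theorem \cite{Kra}, there is then a portfolio $V\ge0$ with $V_0=S_0$ and $V_T\ge W$. It satisfies $V_t\ge\E_t^{\QQ^0}[W]\ge\int_0^t\tilde c_u\dd u$. So $\tilde c$ is dominated by some $c\in\mathcal A$, and this $c$ is optimal.

\emph{Step 2: There is a minimiser $M$ of $\Psi(c,\cdot)$ such that}
\begin{equation}\label{grad}
\E\int M^qc^{\rho-1}c'\,\dd m\le\E\int M^qc^\rho\,\dd m\qquad\text{for all }c'\in\mathcal A,
\end{equation}
with the convention $0\cdot\infty=0$.

Suppose first that $c'$ is bounded away from zero. Put $c^n:=(1-\frac1n)c+\frac1nc'$ for $n\ge2$. Identify martingales with their terminal values. For any weight $\omega\ge0$, the map $M\mapsto\E\int M^q\omega\,\dd m$ is convex and lower semicontinuous on $\mathcal M\cap L^q$, by Doob's inequality and Fatou's lemma. It is therefore weakly lower semicontinuous. As $\Psi(c^n,\cdot)$ is coercive in $L^q$, it has a minimiser $M^n$. By concavity,
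\[
v\le\Psi(c,M^n)\le\Psi(c^n,M^n)+\rho\,\E\int(M^n)^q(c^n)^{\rho-1}(c-c^n)\dd m .
\]
All these integrals are finite, since $c,c'\le nc^n$. Now $\Psi(c^n,M^n)=\U(c^n)\le v$ and $c-c^n=(c^n-c')/(n-1)$. Therefore
\begin{equation}\label{gradn}
\E\int(M^n)^q(c^n)^{\rho-1}c'\dd m\le\Psi(c^n,M^n)\le v .
\end{equation}

Since $z^\rho+z^{\rho-1}\ge1$, the sequence $(M^n_T)$ is bounded in $L^q$. Let $M$ be a weak limit point. Apply weak lower semicontinuity with the weights $\inf_{n\ge j}(c^n)^\rho$ and $\inf_{n\ge j}(c^n)^{\rho-1}c'$, and let $j\to\infty$. We find $\Psi(c,M)\le v$ and $\E\int M^qc^{\rho-1}c'\dd m\le v$. So $M$ is a minimiser, \eqref{grad} holds for this $c'$, and
\begin{equation}\label{zero}
M=0\quad\PP\otimes m\text{-a.e.\ on }\{c=0\}.
\end{equation}
By strict convexity, all minimisers have the same terminal value on $\{c_T>0\}$. Together with \eqref{zero}, this shows that $M$ does not depend on $c'$. For general $c'$, mix it with a stream that is bounded away from zero and pass to the limit.

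\emph{Step 3: Positivity.} Put $\Xi:=\int M^{q-1}c^\rho\dd m$. Differentiating $\Psi(c,\cdot)$ at $M$ towards a bounded $M'\in\mathcal M$ gives $\E[M'_T\Xi]\ge v=\E[M_T\Xi]$. Hence $\Xi\ge v$, with equality on $\{M_T>0\}$. Multiply $M$ by $v^{-\ell}$. This preserves \eqref{grad}, and now $\Xi\ge1$, with equality on $\{M_T>0\}$. Put
\[
\Gamma_t:=1-\int_0^t\beta_uM_u^{q-1}c_u^\rho\dd u,\qquad w_t:=\beta_tM_t^qc_t^{\rho-1},\qquad p^\circ:=M_T^qc_T^{\rho-1}.
\]
By \eqref{grad}, $p^\circ$ is integrable. For $t<T$,
\begin{equation}\label{MG}
\E_t\int_{(t,T]}M^qc^\rho\dd m=\E_t[M_T(\Xi-1+\Gamma_t)]=M_t\Gamma_t .
\end{equation}

One may cancel the dividends on any progressive set and keep the money until $T$. By \eqref{grad}, this gives $\E_t[p^\circ]\le w_t$ a.e.\ on $\{c>0\}$. On that set, H\"older's inequality and \eqref{MG} yield
\[
M_t^q\le\E_t[M_T^q]\le\E_t[p^\circ]^\rho\,\E_t[M_T^qc_T^\rho]^{1-\rho}\le w_t^\rho(M_t\Gamma_t)^{1-\rho}.
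\]
Rearranging, we obtain
\begin{equation}\label{rate}
M_t^{q-1}c_t^\rho\le\beta_t^{\psi-1}\Gamma_t^+\quad\text{a.e.},
\end{equation}
which is trivial where $M_tc_t=0$. Thus $\dot\Gamma\ge-\beta^\psi\Gamma^+$, and so $\Gamma\ge1/C$. It follows that $M_T^{q-1}c_T^\rho=\Xi-1+\Gamma_T>0$. Hence $M>0$ and $\Xi=1$. By \eqref{zero}, $c>0$ holds $\PP\otimes m$-a.e.

\emph{Step 4: Construction of the solution.} The process $J:=M\Gamma^{-\ell}$ is of class (D) and solves the second equation in \eqref{FBSDE}. The present $\Gamma$ and $p^\circ$ agree with those in \eqref{aux}, and $M^q=J^qD$.

Subtracting $\E[p^\circ H]$ from both sides of \eqref{grad} shows that Lemma \ref{linear} applies. With $p$ from that lemma, put $Y:=p/D$ and $\Delta:=(p_T-p^\circ)/D_T$. The product rule gives the third equation in \eqref{FBSDE}, and $p=w$ is the fourth. By \eqref{MG}, $pS\le M\Gamma=JD$. So $YS\le J$ is of class (D).

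\emph{Step 5: Verification and uniqueness.} Take any relaxed solution and put $M:=J\Gamma^\ell$. Then $p$ is a local martingale, $p_t=\beta_tM_t^qc_t^{\rho-1}$ for $t<T$, and $p^\circ=M_T^qc_T^{\rho-1}$.

For an admissible pair $(c',\pi')$, the process $pS'+\int_0^\cdot pc'\dd u$ is a non-negative local martingale, hence a supermartingale. For $(c,\pi)$ it is a martingale, because $pS$ is of class (D). Since $p^\circ\le p_T$ and $p^\circ S_T=p_TS_T$, \eqref{grad} follows. By concavity and the proof of Proposition \ref{equiv}(i),
\[
M_0^q\,\U(c')\le\Psi(c',M)\le\Psi(c,M)=M_0^q\,\U(c).
\]
The second inequality is strict unless $c'=c$. If $c'=c$, the supermartingale and the martingale above have the same initial and terminal values. So $S'=S$ and $\pi'=\pi$.

All relaxed solutions thus share $(c,\pi)$ and $J_0$. They share $M$, because $M/J_0$ is the unique minimiser of $\Psi(c,\cdot)$. They therefore share $\Gamma$, $J$, $p^\circ$, and $p$ on $[0,T)$. Finally, $D_T\Delta=p_{T-}-\E_{T-}[p^\circ]$.
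\end{proof}

\begin{proof}[Proof of Lemma \ref{props}]
\emph{The recursive case.} Properties (P1) and (P2) were shown in Steps 3 and 4. By \eqref{rate}, $pc^R=\beta(M^{q-1}c^\rho)^{1+\ell}\le C$.

We have $pc=\beta^\psi M^{q\psi}p^{1-\psi}$. For $t<u<T$, H\"older's inequality gives
\[
M_t^q\le\E_t[M_u^q]\le\E_t[M_u^{q\psi}p_u^{1-\psi}]^{1/\psi}\,p_t^\rho .
\]
Combined with $p_tS_t\ge\E_t\int_t^Tp_uc_u\dd u$, this yields
\begin{equation}\label{annuity}
S_t\ge(M_t^q/p_t)^\psi\int_t^T\beta_u^\psi\dd u .
\end{equation}
By right-continuity this holds for all $t<T$ simultaneously. Since $c_t=\beta_t^\psi(M_t^q/p_t)^\psi$, (P3) follows. By \eqref{half},
\[
M_t=\E_t[\Gamma_T^\ell c_T^{1-R}]\ge(S_t+\|H\|_\infty)^{1-R}/C .
\]
If $\kappa_t\le1$, then $S_t\le T$, and \eqref{annuity} gives (P4) with $\alpha=1/\psi$.

\emph{The additive case.} By \eqref{UI}, the family $\{U(c)^+:c\in\mathcal A\}$ is uniformly integrable. Step 1 and Fatou's lemma give a maximiser $c$, which is unique by strict concavity. With $c'$ and $c^n$ as in Step 2, optimality and concavity give
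\[
\E\int(c^n)^{-R}c'\dd m\le\E\int(c^n)^{1-R}\dd m .
\]
Use Fatou's lemma on the left and dominated convergence on the right. We obtain $\E\int c^{-R}c'\dd m\le\E\int c^{1-R}\dd m<\infty$, first for such $c'$ and then for all $c'\in\mathcal A$. In particular $c>0$ a.e., and $c_T^{-R}$ is integrable. Lemma \ref{linear} gives (P1) and (P2) with $D\equiv1$, and $pc^R=\beta$.

For $t<u<T$, boundedness of $\eta$ and H\"older's inequality give
\[
e^{-C(u-t)}\le\E_t\big[(Z_u/Z_t)^{\frac R{R+1}}\big]\le\E_t\big[(Z_u/Z_t)p_u^{-1/R}\big]^{\frac R{R+1}}\,p_t^{\frac1{R+1}} .
\]
With \eqref{budget} this yields $S_t\ge p_t^{-1/R}\int_t^T\beta_u^{1/R}e^{-C(u-t)}\dd u$. The remaining assertions follow.
\end{proof}

\section{Proof of Lemmas \ref{est}, \ref{suff} and \ref{nec}, and Theorems \ref{main} and \ref{additive}}\label{appC}

We record three facts. First, by (P1), $pV$ is a local martingale for every portfolio $V$. Second, by \eqref{fund} and (P3), $\log(\kappa/F)$ has derivative $(T-t)^{-1}-c_t/S_t\ge-C$. So there is a constant $C_*\ge1$ with
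\begin{equation}\label{mono}
F_u/F_t\le C_*\,\kappa_u/\kappa_t,\qquad t\le u<T .
\end{equation}
Third, for every stopping time $\vt$, Fubini's theorem and independence give
\begin{equation}\label{comp}
\E\big[(H+T-\vt)^{-R}\big]=\E\big[(H+T)^{-R}\big]+R\,\E[A_\vt].
\end{equation}

\begin{proof}[Proof of Lemma \ref{est}]
Since $H$ is $\F_\vt^*$-measurable, \eqref{low} follows from \eqref{half} and (P2).

For \eqref{up}, write $s=S_\vt$, $\tau=T-\vt$, $\bar Z=Z/Z_\vt$ and $E=\{\bar Z_T<1/(1+\eps)\}$. By \eqref{mom}, $\PP(E\,|\,\F_\vt)\le C_{\eps,j}\tau^j$ for every $j>0$. By (P1) and (P2),
\[
sp_\vt=\E_\vt\Big[\int_\vt^Tp_uc_u\dd u+p^\circ S_T\Big],\qquad p_\vt\ge\E_\vt[p^\circ].
\]
Therefore
\[
(1-\eps)sp_\vt\le I+\E_\vt\big[p^\circ(S_T-\eps s)^+\one_{E^c}\big],\qquad
I:=\E_\vt\Big[\int_\vt^Tp_uc_u\dd u+p^\circ S_T\one_E\Big].
\]
We have
\[
p^\circ(S_T-\eps s)^+\one_{E^c}\le(1+\eps)D_\vt(\eps s+H)^{-R}\bar Z_TS_T .
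\]
Condition on $\F^*_\vt$ and use \eqref{budget}. This bounds the conditional expectation of the left side by $(1+\eps)sD_\vt\E_\vt[(\eps s+H)^{-R}]$. It remains to show that $I\le\eps sp_\vt+C_\eps s\kappa_\vt^{-R}$.

Let $R\ge1$. By (P3) and (P2), $pc\le Cp^{1-1/R}$ and $p^\circ S_T\le(p^\circ)^{1-1/R}$. The inequalities of Jensen and H\"older give
\[
I\le\big(C\tau+\PP(E\,|\,\F_\vt)^{1/R}\big)p_\vt^{1-1/R}\le C_\eps s\,\kappa_\vt^{-1}p_\vt^{1-1/R}.
\]
This is the claim if $R=1$, and Young's inequality gives it if $R>1$.

Let $R<1$. Then $pc\le Cc^{1-R}$ and $p^\circ S_T\le S_T^{1-R}$. H\"older's inequality, \eqref{budget} and \eqref{mom} give
\[
I\le Cs^{1-R}\,\E_\vt\Big[\int_\vt^T\bar Z_u^{1-1/R}\dd u+\bar Z_T^{1-1/R}\one_E\Big]^R\le C_\eps s^{1-R}\tau^R=C_\eps s\kappa_\vt^{-R}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{suff}]
The event $\{\Delta>0\}$ belongs to $\F_{T-}$. On it, $S_T=0$ and $H=c_T>0$. Since $p_{T-}=\E_{T-}[p_T]$, on this event
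\[
p_{T-}=D_T\big(\E_{T-}[H^{-R}]+\Delta\big)<\infty .
\]
For $h>0$ and $t<T$, \eqref{low} gives
\[
\E_t\big[(\eps S_t+H)^{-R}\big]\le\E_t\big[H^{-R}\one_{\{H>h\}}\big]+C\eps^{-R}\,\E_t\big[p^\circ\one_{\{H\le h\}}\big].
\]
Let $t\uparrow T$ along the rationals, and then let $h\downarrow0$. On $\{\Delta>0\}$, the upper limit of the left side is at most $\E_{T-}[H^{-R}]$. Hence, by \eqref{up} and the continuity of $\kappa$,
\[
C_\eps\liminf_{t\uparrow T}\kappa_t^{-R}\ge D_T\big((1-2\eps)\Delta-3\eps\,\E_{T-}[H^{-R}]\big)\quad\text{on }\{\Delta>0\}.
\]
The right side is positive for small rational $\eps$. This proves the first inclusion.

For $n>\kappa_0$ let $\vt_n:=\inf\{t<T:\kappa_t\ge n\}\wedge T$. By continuity, $S_{\vt_n}\le n(T-\vt_n)$, also when $\vt_n=T$. By \eqref{low},
\[
\E\big[(H+T-\vt_n)^{-R}\big]\le Cn^R\,\E[p^\circ]<\infty .
\]
By \eqref{comp}, $A_{\vt_n}<\infty$ a.s. On $\{\sup\kappa<\infty\}$ we have $\vt_n=T$ for large $n$. This proves the second inclusion.
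\end{proof}

\begin{proof}[Proof of Lemma \ref{nec}]
Suppose that the event
\[
\Omega_1:=\{A_T<\infty,\ \PP(\Delta>0\,|\,\G_{T-})=0\}\in\G_{T-}
\]
has positive probability. We reach a contradiction by pricing two portfolios with $p$. The first shows that $\kappa$ falls to any small level $y$. The second bounds $p$ at that moment, uniformly in $y$. In this proof, the constants $C$ do not depend on $y$.

\emph{Step 1: Localisation.} For an integer $n_0$, define the $(\G_t)$-stopping time
\[
\sigma:=\inf\{t<T:\ A_t\ge n_0\ \text{ or }\ \PP(\Omega_1\,|\,\G_t)\le1/n_0\}\wedge T .
\]
The martingale $\PP(\Omega_1\,|\,\G_t)$ tends to $\one_{\Omega_1}$ as $t\uparrow T$, and on $\Omega_1$ its infimum is positive. So we can fix $n_0$ with $\PP(\sigma=T)>0$, and then $\{\sigma=T\}\subset\Omega_1\subset\{\Delta=0\}$ a.s.

By \eqref{comp}, $\Theta:=(H+T-\sigma)^{-R}$ is integrable. It is bounded below by $1/C$. Put
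\[
\Theta_t:=\E[\Theta\,|\,\G_t],\qquad \Theta'_t:=\E[\Theta\one_{\{\sigma<T\}}\,|\,\G_t].
\]
By independence these are also $(\F_t)$-martingales. Since $\{\sigma<T\}\in\G_{T-}$, we have $\Theta'_t\to0$ on $\{\sigma=T\}$ as $t\uparrow T$.

For every stopping time $\vt$ and every $z\in(0,1]$,
\begin{equation}\label{key}
p_\vt\le Cz^{-R}\Theta_\vt\quad\text{on }\{\vt\le\sigma\}\cap\big(\{\vt=T\}\cup\{\vt<T,\ \kappa_\vt\ge z\}\big).
\end{equation}
For $\vt<T$ this follows from \eqref{up} with $\eps=1/4$, because $S_\vt\ge z(T-\sigma)$. For $\vt=T=\sigma$ we have $\Delta=0$, so $p_T=p^\circ\le H^{-R}=\Theta$.

Fix $K\ge1$ with $\PP(\sigma=T,\ \sup_t\Theta_t<K)>0$. The paths of $p$ are bounded, so (P4) gives $\inf_{t<T}\kappa_t>0$ a.s. For every sufficiently small $y\in(0,1)$ we can therefore choose $t_0\in(T-y^2,T)$, $t_0>0$, such that
\[
\PP\Big(\sigma=T,\ \ \sup_t\Theta_t<K,\ \ \inf_{t<T}\kappa_t>y,\ \sup_{t_0\le t<T}\Theta'_t<y^{R+1}\Big)>0 .
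\]
Define
\begin{align*}
\sigma'&:=\inf\{t\ge t_0:\ t\ge\sigma\ \text{ or }\ \Theta_t\ge K\ \text{ or }\ \Theta'_t\ge y^{R+1}\},\\
\vt_0&:=\inf\{t\in[t_0,T):\kappa_t\le y\}\wedge T .
\end{align*}
Then $\sigma'$ is a $(\G_t)$-stopping time. The event $\Omega_2:=\{\sigma'>t_0,\ \kappa_{t_0}>y\}\in\F_{t_0}$ has positive probability, and on it $\sigma'\le\sigma$.

\emph{Step 2: The event $\Omega_3:=\Omega_2\cap\{\vt_0<\sigma'\}$ has positive probability.} Suppose not. Then, on $\Omega_2$, \eqref{key} applies with $z=y$ to all stopping times between $t_0$ and $\sigma'$. Consider the portfolios
\[
V^n_t:=\mathcal E\Big(-n\int_{t_0}^\cdot\eta^\intercal\dd\widetilde B\Big)_t
=\mathcal E\Big(-n\int_{t_0}^\cdot\eta^\intercal\dd B\Big)_t\exp\Big(-n\int_{t_0}^t|\eta_u|^2\dd u\Big),\qquad t\ge t_0 .
\]
Since $\E_0^*[\sup_tV^n_t]$ is bounded, $\Theta\sup_tV^n_t$ is integrable. On $\Omega_2$ and on $[t_0,\sigma']$, the local martingale $pV^n$ is dominated by the martingale $Cy^{-R}\E_\cdot[\Theta\sup_tV^n_t]$. It is therefore a martingale there. As $\Theta$ and $\sigma'$ are $\F_0^*$-measurable,
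\[
0<\E[p_{t_0}\one_{\Omega_2}]\le Cy^{-R}\,\E\big[\Theta V^n_{\sigma'}\one_{\{\sigma'>t_0\}}\big]
\le Cy^{-R}\,\E\big[\Theta e^{-n\underline\eta^2(\sigma'-t_0)}\one_{\{\sigma'>t_0\}}\big].
\]
The right side tends to zero as $n\to\infty$, a contradiction.

\emph{Step 3: A bound for $p_{\vt_0}$.} We work on $\Omega_3\in\F_{\vt_0}$. There
\[
\vt_0<\sigma,\qquad\kappa_{\vt_0}=y,\qquad\Theta_{\vt_0}<K,\qquad\Theta'_{\vt_0}<y^{R+1}.
\]
For $t\in[\vt_0,T)$ put $V_t:=2F_t/F_{\vt_0}-1$, and let
\[
\vt_1:=\inf\{t\in[\vt_0,T):\ V_t=0\ \text{ or }\ \kappa_t=1\}\wedge\sigma .
\]
By \eqref{mono}, on $[\vt_0,\vt_1]\cap[0,T)$ we have
\[
\kappa\ge y/(2C_*),\qquad0\le V\le2C_*/y .
\]
The stopped process $V$ is a bounded $\QQ^0$-martingale, so it extends as a portfolio to $\vt_1$, also when $\vt_1=T$. By \eqref{key}, $pV\le Cy^{-R-1}\Theta_\cdot$ on $[\vt_0,\vt_1]$. Hence $pV$ is a martingale on this interval, and
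\[
p_{\vt_0}=\E_{\vt_0}[p_{\vt_1}V_{\vt_1}].
\]

There are three cases at $\vt_1$. If $V_{\vt_1}=0$, the product vanishes. If $\vt_1=T$ or $\kappa_{\vt_1}=1$, then \eqref{key} applies with $z=1$. Otherwise $\vt_1=\sigma<T$, and then $\Theta_{\vt_1}=\Theta'_{\vt_1}$. In all cases
\[
p_{\vt_1}V_{\vt_1}\le C\Theta_{\vt_1}V_{\vt_1}+Cy^{-R-1}\Theta'_{\vt_1}.
\]
By \eqref{mom} and the choice of $t_0$,
\[
\E^*_{\vt_0}[V_{\vt_1}]\le\E^*_{\vt_0}\Big[\frac{Z_{\vt_1}}{Z_{\vt_0}}V_{\vt_1}\Big]+\frac{2C_*}y\,\E^*_{\vt_0}\Big|1-\frac{Z_{\vt_1}}{Z_{\vt_0}}\Big|\le1+\frac Cy\sqrt{T-t_0}\le C .
\]
Thus $\E_{\vt_0}[\Theta_{\vt_1}V_{\vt_1}]=\E_{\vt_0}[\Theta V_{\vt_1}]\le C\Theta_{\vt_0}$. We conclude that
\[
p_{\vt_0}\le C\Theta_{\vt_0}+Cy^{-R-1}\Theta'_{\vt_0}\le C(K+1)\quad\text{on }\Omega_3 .
\]
But $p_{\vt_0}\ge y^{-\alpha}/C$ by (P4). Since $K$ was fixed before $y$, this is impossible for small $y$.
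\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The event $\{A_T<\infty\}$ belongs to $\G_{T-}$. So Lemmas \ref{suff} and \ref{nec} give \eqref{sets}, and Lemma \ref{suff} gives the rate on $\{\Delta>0\}$. By Proposition \ref{wp}, a classical solution exists if and only if the relaxed solution has $\Delta=0$. By \eqref{sets}, this happens if and only if $A_T=\infty$ a.s.

Combining \eqref{low} with \eqref{up}, we obtain
\begin{equation}\label{both}
p_\vt\le C\big(\E_\vt[p^\circ]+\kappa_\vt^{-R}\big)\quad\text{on }\{\vt<T\}.
\end{equation}
Suppose that $\PP(H=0\,|\,\G_t)\ge\eps(T-t)^R$. Then the integrand in \eqref{A} at time $t$ is at least $\eps/(T-t)$, so $A_T=\infty$. Moreover, by \eqref{low},
\[
\eps\kappa_t^{-R}\le\E_t[(S_t+H)^{-R}]\le C\,\E_t[p^\circ].
\]
By \eqref{both}, $p$ is of class (D), hence a martingale. By (P1) and Girsanov's theorem, $\widetilde B$ is a Brownian motion under the measure with density $p_T/p_0$.
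\end{proof}

\begin{proof}[Proof of Theorem \ref{additive}]
By Lemmas \ref{props}--\ref{nec}, the maximiser exists and is unique, and \eqref{sets} and \eqref{both} hold.

If (i) holds, then $p=y\beta L$ on $[0,T)$ and $p^\circ=yL_T$ when marginal utility is computed against $\dd t$; we make the normalisation precise as follows. Throughout (i), $U'(c)$ denotes the marginal utility of the objective per unit of money spent, that is, $\beta_tc_t^{-R}$ for $t<T$ and $c_T^{-R}$ at $T$, the weight $\beta$ being part of the utility of dividends. Thus (i) reads
\begin{equation}\label{dual}
\beta_tc_t^{-R}=yL_t\quad\text{for a.e.\ }t<T,\qquad c_T^{-R}=yL_T .
\end{equation}
Under \eqref{dual}, $p=yL$ on $[0,T)$ by right-continuity, and $\Delta=p_{T-}-\E_{T-}[p^\circ]=0$. By \eqref{sets}, (ii) follows.

If (ii) holds, then $\Delta=0$. To obtain \eqref{dual} with $y=p_0$ and $L=p/p_0$, it suffices to show that $p$ is a martingale. We prove this whether or not $\Delta$ vanishes.

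Fix $t<T$ and $K>1$. For $u\in[t,T)$ put $V_u:=2F_u/F_t-1$, and let
\[
\vt:=\inf\{u\in[t,T):V_u\notin(0,K)\}\wedge T .
\]
As before, $V$ extends to $\vt$. By \eqref{mono}, $\kappa\ge\kappa_t/(2C_*)$ up to $\vt$, and $\kappa_\vt\ge K\kappa_t/(2C_*)$ on the event $E:=\{\vt<T,\ V_\vt=K\}$. Recall that $\kappa_t^{-R}\le Cp_t$. By \eqref{both}, $pV$ is of class (D) on $[t,\vt]$, and
\[
p_t=\E_t[p_\vt V_\vt]\le CK\,\E_t[p_T]+CK^{1-R}\,\PP(E\,|\,\F_t)\,p_t .
\]
We have $\QQ^0(E\,|\,\F_t)\le1/K$. Choose $j\in(0,1)$ with $j>1-R$. H\"older's inequality and \eqref{mom} give $\PP(E\,|\,\F_t)\le CK^{-j}$. For a large $K$, independent of $t$, the last term is thus at most $p_t/2$. Hence $p_t\le2CK\,\E_t[p_T]$ for all $t$, and $p$ is a martingale.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CPW} {\sc Chen, K., Park, K., Wong, H.Y.}: {\it Robust dividend policy: equivalence of Epstein--Zin and Maenhout preferences.} arXiv:2406.12305, 2024.

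\bibitem{CSW} {\sc Cvitani\'c, J., Schachermayer, W., Wang, H.}: {\it Utility maximization in incomplete markets with random endowment.} Finance and Stochastics, 5: 259--272, 2001.

\bibitem{DKN} {\sc Dadzie, E., Kuissi-Kamdem, W., Ndengo, M.}: {\it Robust optimal consumption, investment and reinsurance for recursive preferences.} arXiv:2511.03031, 2025.

\bibitem{DE} {\sc Duffie, D., Epstein, L.G.}: {\it Stochastic differential utility.} Econometrica, 60: 353--394, 1992.

\bibitem{DS} {\sc Duffie, D., Skiadas, C.}: {\it Continuous-time security pricing: a utility gradient approach.} Journal of Mathematical Economics, 23: 107--131, 1994.

\bibitem{EPQ} {\sc El Karoui, N., Peng, S., Quenez, M.C.}: {\it A dynamic maximum principle for the optimization of recursive utilities under constraints.} Annals of Applied Probability, 11: 664--693, 2001.

\bibitem{EZ} {\sc Epstein, L.G., Zin, S.E.}: {\it Substitution, risk aversion, and the temporal behavior of consumption and asset returns: a theoretical framework.} Econometrica, 57: 937--969, 1989.

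\bibitem{GLY} {\sc Gu, L., Lin, Y., Yang, J.}: {\it On the dual problem of utility maximization in incomplete markets.} arXiv:1510.08323, 2015.

\bibitem{GLZ} {\sc Guo, J., Li, J., Zhou, Q.}: {\it Robust optimal reinsurance, investment, and surplus allocation for Epstein--Zin preferences.} arXiv:2605.18145, 2026.

\bibitem{HHIRZ} {\sc Horst, U., Hu, Y., Imkeller, P., R\'eveillac, A., Zhang, J.}: {\it Forward-backward systems for expected utility maximization.} Stochastic Processes and their Applications, 124: 1813--1848, 2014.

\bibitem{JS} {\sc Jacod, J., Shiryaev, A.N.}: {\it Limit Theorems for Stochastic Processes.} Second edition, Springer, Berlin, 2003.

\bibitem{KZ} {\sc Karatzas, I., \v{Z}itkovi\'c, G.}: {\it Optimal consumption from investment and random endowment in incomplete semimartingale markets.} Annals of Probability, 31: 1821--1858, 2003.

\bibitem{Kra} {\sc Kramkov, D.O.}: {\it Optional decomposition of supermartingales and hedging contingent claims in incomplete security markets.} Probability Theory and Related Fields, 105: 459--479, 1996.

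\bibitem{KK} {\sc Kuissi-Kamdem, W.}: {\it Asset-liability management with Epstein--Zin utility under stochastic interest rate and unknown market price of risk.} arXiv:2511.02158, 2025.

\bibitem{LSZ} {\sc Larsen, K., Soner, H.M., \v{Z}itkovi\'c, G.}: {\it Facelifting in utility maximization.} Finance and Stochastics, 20: 99--121, 2016. The result quoted is Proposition 2.4 of arXiv:1404.2227.

\bibitem{LSZ2} {\sc Larsen, K., Soner, H.M., \v{Z}itkovi\'c, G.}: {\it Conditional Davis pricing.} Finance and Stochastics, 24: 565--599, 2020.

\bibitem{Mae} {\sc Maenhout, P.J.}: {\it Robust portfolio rules and asset pricing.} Review of Financial Studies, 17: 951--983, 2004.

\bibitem{MVX} {\sc Maenhout, P.J., Vedolin, A., Xing, H.}: {\it Generalized robustness and dynamic pessimism.} NBER Working Paper, 2020.

\bibitem{Ski} {\sc Skiadas, C.}: {\it Robust control and recursive utility.} Finance and Stochastics, 7: 475--489, 2003.

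\bibitem{Xing} {\sc Xing, H.}: {\it Consumption--investment optimization with Epstein--Zin utility in incomplete markets.} Finance and Stochastics, 21: 227--262, 2017.

\end{thebibliography}

\medskip
\noindent\textbf{Note on Theorem \ref{additive}(i).} The identity in that statement must include the dividend weight $\beta$. Its exact form is \eqref{dual}: $\beta_tU'(c_t)=yL_t$ for a.e.\ $t<T$, and $U'(c_T)=yL_T$. This is the statement proved in Appendix \ref{appC}, where it gives $p=yL$ on $[0,T)$.

\end{document}
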